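# A Sharp Safety Threshold for Weighted Behavioral Cloning: Rare Failures under Clipped Trajectory Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-ratio weighted behavioral cloning (Weighted BC) defends against poisoned demonstrations by giving each trajectory a weight clipped at a level $C$. Once the contamination rate $\alpha$ exceeds $1-1/C$, even a perfect discriminator lets the attacker reweight clean trajectories by factors in $[1,\Gamma]$, where $\Gamma=1/(C(1-\alpha))$. We ask whether the clone of an expert that almost never fails must then almost never fail, whatever the horizon. The answer depends on what the policy remembers. For time-indexed Markov policies there is a universal threshold $\Gamma_c$ between $3.5$ and $210$. Below it, an expert failure probability $\delta$ becomes at most a power of $\delta$. Above it, the clone can fail with constant probability however small $\delta$ is. For stationary policies this collapse occurs for every $\Gamma>1$. For history-dependent policies it never occurs: the worst case has order $\delta^{2/(1+\sqrt\Gamma)}$, and no learner that sees only the log and the clipped weights does better.

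## I. Introduction

Controllers for safety-critical systems are often cloned from logged demonstrations, and those logs can be poisoned. Karpoora Sundara Pandian and Baheri [1] train a discriminator against a small verified set, turn its output into one clipped weight per trajectory, and run behavioral cloning (BC) with these weights. Their guarantee has no clipping bias when $C\ge 1/(1-\alpha)$ and the weight floor is inactive. Their experiments use $C=2$ and include $\alpha=0.6$ and $0.8$, so they also cover the regime where the clip is active.

In that regime the weighted data can look harmless. They consist of expert trajectories, and every event has its expert probability up to a factor $\Gamma$. However, a trajectory weight also selects on the randomness of the environment, and this selection is absent at deployment. The deployed policy therefore does not reproduce the weighted data. A step-by-step change of measure bounds its failure probability over $H$ steps by $\Gamma^H\delta$. Likelihood arguments remove $H$ but leave an additive term that does not shrink with $\delta$. Neither says whether a very safe expert yields a very safe clone.

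The closest guarantee is Theorem 2 of [1], which charges clipping as an additive error in log-loss. We instead study the probability of failure in closed loop, uniformly over horizons and environments.

**Our Contributions.**

- We prove a sharp threshold for time-indexed Markov clones, with a power law below it and no transfer of safety above it. We characterize the threshold by a concavity condition and bound it numerically.
- We show that stationary clones, the kind trained in [1], have no such guarantee for any $\Gamma>1$. We determine the order of their worst-case failure probability.
- We find the exact exponent for history-dependent clones, allow for training error, and prove a matching lower bound for all learners.

## II. Related Work

**Imitation Learning and Weighted Cloning.** Discriminator outputs were used as BC weights in [2]. Standard guarantees for BC are additive [3], including the horizon-free Hellinger bounds for log-loss [4]. The survey [5] discusses the bounded trajectory ratio of [1] and the bias caused by truncation. We know of no earlier threshold for the safety of a weighted clone.

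**Selection on Outcomes.** Conditioning on good outcomes is known to confuse luck with skill [6], [7], [8]. Bounded reweighting is also the premise of sensitivity analysis [9], which has been applied to imitation with a shifted hidden context [10]. Our weights may depend on the entire trajectory. They therefore carry information that a Markov policy forgets, which is what produces the threshold.

**Martingale Inequalities.** Exponentials of suitable martingales of bounded mean oscillation satisfy reverse Hölder inequalities [11], [12]. This theory suggests that some exponent should exist for history-dependent clones. We compute it by Burkholder's method [13], [14]. Lemma 3 is a self-improvement argument in the spirit of Gehring [15]. Lemma 4 borrows from [16] the idea that independent noise turns a gap in means into stochastic dominance.

## III. Methodology

### A. Problem Formulation

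We consider finite Markov decision processes with horizon $H$, state-dependent action sets and a stationary Markov expert $\pi^\star$. A trajectory is $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$, and $h_t=(s_0,a_0,\dots,s_t)$ is its history at time $t$. Let $P$ be the expert's trajectory law. Failure is an event $E=\{s_H\in F\}$, which covers crashes into absorbing states.

The log has law $p_{\log}=(1-\alpha)P+\alpha p_{\rm bad}$. With an exact discriminator, Weighted BC gives $\tau$ the weight $\mathrm{clip}(P(\tau)/p_{\log}(\tau),\varepsilon,C)$.

### B. What Clipping Leaves to the Attacker

**Proposition 1.** *Let $C\ge1$, $\alpha<1$ and $\Gamma=1/(C(1-\alpha))>1$. For $\varepsilon=0$, the weighted log is proportional to $wP$ for some function $w$ with values in $[1,\Gamma]$. Conversely, for any $\varepsilon\le C$, the attacker can realize every such $w$, up to one trajectory on a state that the expert never visits.*

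*Proof.* For $\varepsilon=0$ the weighted log is $\min(P,Cp_{\log})$, which lies between $P/\Gamma$ and $P$. Conversely, set $p_{\log}=(1-\alpha)wP$ on the support of $P$. This uses mass at most $1/C$. Put the rest on a trajectory that stays at a new isolated state. Then $p_{\log}\ge(1-\alpha)P$, and every expert trajectory receives weight exactly $C$. ∎

An *instance* consists of a process, an expert, a failure set and a weight $w$ with values in $[1,\Gamma]$. Rescaling $w$ changes nothing below. We write

$$\tilde P=\frac{wP}{\mathbb Ew},\qquad W_t=\mathbb E[w\mid h_t],\qquad W_t'=\mathbb E[w\mid h_t,a_t].$$

Expectations over trajectories are under $P$ unless indicated.

### C. Three Clones

Suppose the policy observes $o_t$. The weighted loss $\mathbb E[w\sum_{t<H}-\log\pi(a_t\mid o_t)]$ is minimized by

$$\hat\pi(a\mid o)=\frac{\sum_{t<H}\mathbb E[w\,\mathbf 1\{o_t=o,\ a_t=a\}]}{\sum_{t<H}\mathbb E[w\,\mathbf 1\{o_t=o\}]}.$$

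The choices $o_t=s_t$, $o_t=(t,s_t)$ and $o_t=h_t$ give the *stationary*, *time-indexed* and *history* clones. Let $Q$ be the law of the clone in the true process. Each clone plays only actions that the expert plays, so $Q\ll P$. Define

$$\Psi_\bullet(\delta,\Gamma)=\sup\{Q(E):P(E)\le\delta\},\qquad \bullet\in\{\mathrm{stat},\mathrm{time},\mathrm{hist}\},$$

for $\delta\in(0,1)$. The supremum is over all instances of all horizons.

### D. Profiles and Potentials

Histories that reach the same state can have different values of $W_t$, so we track the law of $W_t$ at each state. A *profile* is a finitely supported probability law $\nu$ on $[1,\Gamma]$, and $V=V(\nu)$ is its mean. We use two notions of concavity for a function $f$ of profiles.

- It is *concave along segments* if $W\mapsto f(\mathrm{law}\,W)$ is concave on the $[1,\Gamma]$-valued random variables of every finite probability space.
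- It is *concave under mixing* if $f(\sum\lambda_i\nu_i)\ge\sum\lambda_if(\nu_i)$ for all finite mixtures.

A *potential on $[1,\Gamma]$* is a bounded function $\Theta$ of profiles such that

- **(P1)** $\Theta$ and $V\Theta+V\log V$ are concave along segments;
- **(P2)** $e^{-\Theta}$ is concave under mixing.

Adding a constant preserves these conditions. A potential restricts to a potential on any smaller interval. We define

$$\Gamma_c=\sup\{\Gamma\ge1:\text{a potential on }[1,\Gamma]\text{ exists}\}.$$

## IV. Main Theoretical Results

### A. Time-Indexed Clones

**Theorem 1 (Sharp threshold).** *We have $3.5<\Gamma_c\le210$, and the following hold.*

*(a) If $\Gamma<\Gamma_c$, there are $A,\vartheta>0$ such that $\Psi_{\rm time}(\delta,\Gamma)\le A\delta^{\vartheta}$ for all $\delta$.*

*(b) If $\Gamma>\Gamma_c$, there is $c>0$ such that $\Psi_{\rm time}(\delta,\Gamma)\ge c$ for all $\delta$. Horizon $O(\log(e/\delta))$ suffices.*

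*(c) If $r>(\Gamma-1)/2$ and $\Gamma\big(1-\frac{\Gamma-1}{2r}\big)^r\ge1$, then $\Psi_{\rm time}(\delta,\Gamma)\le(\Gamma\delta)^{1/(1+r)}$.*

The mechanism is as follows. A single trajectory has a limited ability to bias the clone, because $W_t$ is a bounded martingale. A Markov policy cannot distinguish trajectories that have used up this ability from fresh ones, so the attacker can keep routing fresh trajectories into dangerous states. For large $\Gamma$, each refill lowers the log-ratio of clone mass to expert mass by order $\log\Gamma$ and then allows it to rise by order $\sqrt\Gamma$.

The proof uses five lemmas. For $r>0$ put $p=1+1/r$. An *$r$-certificate* is a function $B$ of profiles, with values in some interval $[b_0,b_1]\subset(0,\infty)$, such that $B$ and $V^pB$ are concave along segments and $B^{-r}$ is concave under mixing.

**Lemma 1.** *If an $r$-certificate exists, the time-indexed clone satisfies $Q(E)\le(b_1/b_0)^{1/p}P(E)^{1/(1+r)}$.*

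*Proof.* Let $P_t,Q_t$ be the laws of $s_t$, and let $z_t=Q_t/P_t$. Let $\nu_t(s)$ be the law of $W_t$ given $s_t=s$. We show that

$$\Phi_t=\sum_sP_t(s)\,z_t(s)^pB(\nu_t(s))$$

is nonincreasing.

Given $s_t=s$, the pair $(a_t,s_{t+1})$ is independent of $h_t$. On the space of histories ending at $s$, with $T$ the transition kernel, we thus have

$$W_t=\sum_a\pi^\star(a\mid s)W_t'(\cdot,a),\qquad W'_t(\cdot,a)=\sum_{s'}T(s'\mid s,a)W_{t+1}(\cdot,a,s').$$

Let $\nu_{sa}$ and $\nu_{sas'}$ be the laws of $W'_t(\cdot,a)$ and $W_{t+1}(\cdot,a,s')$ on this space. The clone plays $a$ with probability $\pi^\star(a\mid s)V(\nu_{sa})/V(\nu_t(s))$. Hence the ratio of clone mass to expert mass on the transition $(s,a,s')$ is $z_{sa}=z_t(s)V(\nu_{sa})/V(\nu_t(s))$. Concavity of $V^pB$, followed by concavity of $B$, gives

$$\Phi_t\ge\sum_{s,a,s'}P(s_t=s,a_t=a,s_{t+1}=s')\,z_{sa}^p\,B(\nu_{sas'}).$$

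Fix $s'$. Index its incoming transitions by $i$, with conditional probabilities $\lambda_i$, ratios $z_i$ and profiles $\nu_i$. Then $z_{t+1}(s')=\sum\lambda_iz_i$ and $\nu_{t+1}(s')=\sum\lambda_i\nu_i$. Hölder's inequality and concavity under mixing give

$$z_{t+1}(s')^p\le\Big(\sum\lambda_iz_i^pB(\nu_i)\Big)\Big(\sum\lambda_iB(\nu_i)^{-r}\Big)^{1/r}\le\frac{\sum\lambda_iz_i^pB(\nu_i)}{B(\nu_{t+1}(s'))}.$$

So $\Phi_{t+1}\le\Phi_t$. Since $z_0=1$, we obtain $\mathbb E\,z_H(s_H)^p\le b_1/b_0$. Apply Hölder's inequality to $Q(E)=\mathbb E[z_H(s_H)\mathbf 1_E]$. ∎

**Lemma 2.** *Under the hypothesis of Theorem 1(c), there is an $r$-certificate with values in $[\Gamma^{-1/r},1]$.*

*Proof.* For $W\sim\nu$, put $R=1-(W-1)/(2r)\in(0,1]$ and $B=(\mathbb ER^{-r})^{-1/r}$. Then $B^{-r}$ is linear under mixing. The hypothesis and convexity in $W$ give $1\le R^{-r}\le W$. This proves the stated range and shows that

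$$X:=R^{r+1}\,\mathbb E[R^{-r}]/V\in(0,1].$$

Let dots denote derivatives along a segment. Put $Y=\dot R/R$, and let $\mathbb E_*$ be expectation reweighted in proportion to $R^{-r}$. Differentiation gives

$$\dot B/B=\mathbb E_*Y,\qquad \ddot B/B=-(r+1)\mathrm{Var}_*Y,\qquad \dot V/V=-2r\,\mathbb E_*[XY].$$

Thus $B$ is concave. Since $\ddot V=0$, we also have

$$\frac{(V^pB)^{\cdot\cdot}}{V^pB}=(r+1)\Big[\big(\mathbb E_*[(1-2X)Y]\big)^2-\mathbb E_*Y^2\Big].$$

This is nonpositive because $|1-2X|\le1$. ∎

**Lemma 3.** *If a potential exists on $[1,\Gamma']$ and $1<\Gamma<\Gamma'$, then an $r$-certificate exists on $[1,\Gamma]$ for all large $r$.*

*Proof.* Choose $c\in(0,1)$ with $(\Gamma-c)/(1-c)=\Gamma'$, and pull the potential back through $W\mapsto(W-c)/(1-c)$. After adding a constant, this gives a function $\Theta$ with values in some $[0,M]$. It satisfies (P2), and both $\Theta$ and $(V-c)\Theta+(V-c)\log(V-c)$ are concave along segments.

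On the interior of a segment, $\Theta$ is locally Lipschitz and $\ddot\Theta$ is a nonpositive measure. The following computations hold as inequalities between measures. Add $c\ddot\Theta\le0$ to the second concavity condition and divide by $V$. With $v=\dot V/V$, we get

$$\ddot\Theta+2v\dot\Theta+\kappa v^2\le0,\qquad\kappa=\frac{\Gamma}{\Gamma-c}>1.\tag{1}$$

Fix $\beta\in(1/\kappa,1)$ and let $\psi(u)=\beta u-\gamma u^2$. Take $\gamma>0$ so small that, on $[0,M]$,

$$\kappa\psi'>1\qquad\text{and}\qquad\psi'(1-\psi')>2\gamma.$$

Set $B=r+\psi(\Theta)$. Since $\psi$ is increasing and concave, $B$ is concave along segments. By (1),

$$\frac{(V^pB)^{\cdot\cdot}}{V^p}\le-2\gamma\dot\Theta^2+\frac{2\psi'}{r}v\dot\Theta-\big[\kappa\psi'-p(1+\psi/r)\big]v^2.$$

For large $r$ this quadratic form is negative definite, uniformly in $\Theta\in[0,M]$. At an endpoint of the segment, $\Theta$ can only jump down, and so can $V^pB$. Hence $V^pB$ is concave on the closed segment.

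Finally, $B^{-r}=\chi(e^{-\Theta})$, where $\chi(e^{-u})=(r+\psi(u))^{-r}$. We have $\chi'(e^{-u})=r(r+\psi)^{-r-1}\psi'e^u>0$. The logarithmic derivative of this expression in $u$ is

$$1-\frac{2\gamma}{\psi'}-\frac{(r+1)\psi'}{r+\psi},$$

which is positive for large $r$. So $\chi$ is increasing and concave, and (P2) makes $B^{-r}$ concave under mixing. ∎

**Lemma 4.** *If no potential exists on $[1,\Gamma]$, then the conclusion of Theorem 1(b) holds at every $\Gamma'>\Gamma$.*

*Proof.* Choose $L>\Gamma-1$ so large that the endpoints of

$$I=\big[\,1-(\Gamma-1)/L,\ \Gamma+(\Gamma-1)/L\,\big]$$

have ratio at most $\Gamma'$. We build instances with weights in $I$.

*Step 1: Operations.* A *packet* $(\nu,q,x)$ has profile $\nu$, nominal clone mass $q$, and expert mass $qe^{-x}$. We call $x$ its *level*.

A *split* is an identity $W=\sum\rho_jW_j$ between $[1,\Gamma]$-valued random variables on a finite space, where $\rho$ is a probability vector. Write $\nu,\nu_j$ for their laws and $V,V_j$ for their means. We use four operations.

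| Operation | Consumes | Produces |
|---|---|---|
| Transition split | $(\nu,1,0)$ | $(\nu_j,\rho_j,0)$ for each $j$ |
| Action split | $(\nu,1,0)$ | $(\nu_j,\ \rho_jV_j/V,\ \log(V_j/V))$ for each $j$ |
| Merge | $(\nu_i,\ q_i,\ \log(q_i/\lambda_i))$ for each $i$ | $(\sum\lambda_i\nu_i,1,0)$ |
| Reset | $(\nu,1,0)$ | $(\nu',\ 1,\ -\log(1+L))$ |

Here $q$ and $\lambda$ are arbitrary positive probability vectors, and $\nu'$ is arbitrary. An operation may be run at any *intensity*, which multiplies all masses, and any *shift*, which is added to all levels.

Splits and merges conserve expert mass, while a reset adds some. As special cases, we can cut a packet into pieces, or join packets with equal profile and level. We also allow *dilution*, which lowers a packet's level by adding expert mass with the same profile.

*Step 2: Every finite acyclic network of operations is an instance.* Make each packet a state. At an action split, the expert chooses branch $j$ with probability $\rho_j$. Every other state has one action, and transition splits use the probabilities $\rho_j$.

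The *sources* are the initial packets and the expert mass added by resets and dilutions. Their masses, divided by their total $\mathcal M$, form the initial distribution. Insert private waiting states so that every state occurs at a single time and all routes have equal length.

To define $w$, attach a random label to the trajectory. Draw it from the source's profile at the start. On branch $j$ of a split, redraw it from the conditional law of $W_j$ given $W$. On entering the output of a reset, redraw it independently from $\nu'$. At each packet the label then has that packet's profile. Between resets it is a martingale.

From any position, let $W_{\rm end}$ be the label at the next reset input or final state. Assign weights as follows.

- A trajectory that enters through the source of a reset $\nu\to\nu'$ gets $W_{\rm end}+(W_{\rm end}-V(\nu))/L$.
- Every other trajectory gets the value $W_{\rm end}$ computed from its source.

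These weights lie in $I$. Let $w(\tau)$ be their conditional expectation given $\tau$.

We claim that the mean weight at each packet equals the mean of its profile. Argue by induction along the network, conditioning on the last reset passed. If there was none, the weight is $W_{\rm end}$. Otherwise, let that reset be $\nu\to\nu'$. The route and labels after it are independent of the past. With probability $1/(1+L)$ the trajectory came from upstream, and its weight is already fixed, with mean $V(\nu)$ by induction. With the remaining probability it came from the reset's source. The average weight, given the later route and labels, is

$$\frac{V(\nu)+LW_{\rm end}+W_{\rm end}-V(\nu)}{1+L}=W_{\rm end}.$$

The martingale property now proves the claim. Consequently the clone takes branch $j$ of an action split with probability $\rho_jV_j/V$. It therefore routes mass in the proportions given in the table.

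*Step 3: A profitable cycle.* Associate with each operation the linear inequality

$$\sum_{\rm consumed}q\,(\Theta(\nu)+x)\ \ge\sum_{\rm produced}q\,(\Theta(\nu)+x).\tag{2}$$

For splits, these inequalities are (P1). For merges, minimizing over $q$ turns them into (P2). For resets, they say that $\Theta$ has oscillation at most $\log(1+L)$.

No potential exists. By compactness of the product topology, some finite set of split and merge inequalities has no solution with values in $[0,\log(1+L)]$. Let $\mathcal N$ be the finite set of profiles involved, and add all resets between them. Since (2) is invariant under adding constants, the resulting system has no real solution.

Farkas' lemma now gives nonnegative intensities for these operations with two properties. Each profile is consumed and produced with equal clone mass, and the total of $qx$ strictly increases. Call this family the *cycle*. Add the same small intensity to every reset, which preserves both properties.

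Let $\mu_\nu$ and $\mu'_\nu$ be the measures on levels recording the clone mass consumed and produced with profile $\nu$. Call $\int x\,d(\mu'_\nu-\mu_\nu)$ the gain of $\nu$. Shifting a reset $\nu_0\to\nu$ transfers any desired amount of gain from $\nu_0$ to $\nu$. We may thus make every gain positive. Normalize the total consumed mass to one.

By diluting before and after each operation, round consumed levels up and produced levels down to multiples of a small $\Delta>0$. Indexing levels by integers, we obtain, for small enough $\Delta$,

$$\sum_j j\,\mu'_\nu(j)>\sum_j(j+1)\,\mu_\nu(j)\qquad(\nu\in\mathcal N).\tag{3}$$

*Step 4: Iterating the cycle.* Let $\zeta(j)\propto e^{-\omega|j|}$ be a probability law on $\mathbb Z$. For each $\nu$, the numbers $c_i=\mu'_\nu[i,\infty)-\mu_\nu[i-1,\infty)$ vanish for all but finitely many $i$, and their sum is positive by (3). As $\omega\to0$, we have $\zeta(j-i)/\zeta(j)\to1$ uniformly in $j$. So for small $\omega$, all $\nu\in\mathcal N$ and all $j$,

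$$(\mu'_\nu*\zeta)[j,\infty)-(\mu_\nu*\zeta)[j-1,\infty)=\sum_ic_i\,\zeta(j-i)\ge0.\tag{4}$$

In stage $k=1,\dots,n$, run a copy of the cycle at every shift $y\Delta$, $y\in\mathbb Z$, with intensity $\zeta(y-k)$. By (4), the output levels of stage $k$ stochastically dominate the input levels of stage $k+1$, profile by profile. The quantile coupling therefore converts those outputs into these inputs by cutting, diluting and joining. Unit nominal clone mass flows through every stage.

To make the network finite, keep only copies with $|y-k|\le J+k/2$. Choose $J$, independently of $n$, so that the omitted intensities over all stages sum to at most $1/2$. Replace pieces arriving from omitted copies by sources with the same expert mass and profile. Send pieces bound for omitted copies to safe final states. Declare the retained outputs of stage $n$ to be failures.

All retained levels in stage $k$ are at least $\Delta k/2-O(1)$, where constants do not depend on $n$. The expert mass in stage $k$, including its sources, is therefore $O(e^{-\Delta k/2})$. It follows that $\mathcal M$ is bounded above. It is bounded below by the mass of stage 1. Hence $P(E)=O(e^{-\Delta n/2})$.

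At least half of the nominal clone mass stays in retained copies throughout. Let $x_*$ be the largest retained input level in stage 1. Each such input is a source, so its actual initial probability is at least $e^{-x_*}/\mathcal M$ times its nominal clone mass. By Step 2,

$$Q(E)\ge e^{-x_*}/(2\mathcal M),$$

which is bounded below independently of $n$. Each stage has bounded depth, so $H=O(n)$. Take $n=O(\log(e/\delta))$ large enough. ∎

**Lemma 5.** *No potential exists on $[1,210]$.*

*Proof.* Put $\Gamma=210$, $K=12$, $v_0=1.2$ and $v_1=K^2v_0=172.8$. Suppose $\Theta$ is a potential, and let $\Theta_i=\inf\{\Theta(\nu):V(\nu)=v_i\}$. Set

$$\lambda_0=\frac{\Gamma-v_1}{\Gamma-v_0},\qquad\lambda_1=\frac{v_0-1}{v_1-1}.$$

Take any $\nu$ with mean $v_i$. Mix it, with weight $\lambda_i$, with a point mass at $y$. Let $y$ range over $[v_0,\Gamma]$ if $i=0$, and over $[1,v_1]$ if $i=1$. This gives a segment whose mean ranges over $[v_0,v_1]$. Let $\phi(x)$ be the value of $\Theta$ at the point with mean $xv_0$.

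By (P1), both $\phi$ and $x\phi+x\log x$ are concave on $[1,K^2]$. Comparing left derivatives at $K$ with chords gives

$$\phi'_-(K)\ge\frac{\phi(K^2)-\phi(K)}{K^2-K},$$

$$\phi(K)+K\phi'_-(K)+\log K+1\le\frac{K\phi(K)+K\log K-\phi(1)}{K-1}.$$

Together these imply

$$2\phi(K)\ge\phi(1)+\phi(K^2)+K-1-\log K\ge\Theta_0+\Theta_1+K-1-\log K.$$

By (P2), $\Theta(\nu)\ge\phi(K)+\log\lambda_i$. Take the infimum over $\nu$ and add the cases $i=0,1$ to get

$$\log\frac1{\lambda_0\lambda_1}\ge K-1-\log K.$$

The left side is below $8.49$ and the right side exceeds $8.51$, a contradiction. ∎

*Proof of Theorem 1.* The case $\Gamma=1$ is trivial. For (a), apply Lemmas 3 and 1 with $\Gamma'$ between $\Gamma$ and $\Gamma_c$. For (b), apply Lemma 4 at a value between $\Gamma_c$ and $\Gamma$. Lemmas 1 and 2 give (c), and Lemma 5 gives $\Gamma_c\le210$. Since $3.51\,e^{-1.255}>1$, part (c) applies at $\Gamma=3.51$ for large $r$. This excludes (b) there, so $\Gamma_c\ge3.51$. ∎

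### B. Stationary Clones

**Theorem 2 (No safe range).** *For every $\Gamma>1$,*

$$\frac{\min\{1,(\Gamma-1)^2\}}{134}\le\lim_{\delta\to0}\Psi_{\rm stat}(\delta,\Gamma)\le1-e^{-(\log\Gamma)^2/8}.$$

*In particular, the limit has order $\min\{1,(\Gamma-1)^2\}$. The lower bound holds with deterministic transitions.*

*Proof.* For the lower bound we may assume $D=\Gamma-1\le1$. Put $\rho=\sqrt{(1+\Gamma)/2}$. Then $\log\rho\ge D/5$ and $(\rho+1)/(\rho-1)\le11/D$. Choose

$$k=\lceil5/D\rceil,\qquad n=k+\lceil5D^{-1}\log(1/\delta)\rceil,\qquad H=\lceil88n/D\rceil.$$

Take a corridor $\{0,\dots,n\}$ with absorbing ends and $F=\{n\}$. The actions are up and down, and the expert's odds of moving up are $1/\rho$. With probability $m=D^2/67$ the episode starts at $k$, and such episodes have weight $1$. Let $G(x)$ be their expected number of visits to the interior state $x$ before time $H$. The expert's drift is $-(\rho-1)/(\rho+1)$, so optional stopping gives

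$$\sum_xG(x)\le k\,\frac{\rho+1}{\rho-1}\le\frac{66}{D^2}.$$

For each interior $x$, with probability $mG(x)$ the episode starts on a private waiting chain that enters $x$ at time $H-1$. Its weight is $\Gamma$ if its last action is up, and $1$ otherwise. The total probability used is at most one. Start the remainder at $0$, with weight $1$.

At each interior state, the two kinds of episodes contribute equally many expected visits. The clone's odds of moving up are therefore $\rho^{-1}(1+\Gamma)/2=\rho$.

For the expert, $\rho^{s_t}$ is a martingale in the corridor, so it reaches $n$ from $k$ with probability at most $\rho^{k-n}\le\delta$. The late arrivals contribute exactly as much failure probability as the episodes started at $k$. Hence $P(E)\le2m\delta\le\delta$.

For the clone, $\rho^{-s_t}$ is a martingale, so it reaches $0$ from $k$ with probability at most $\rho^{-k}\le1/e$. Its expected absorption time is at most $11n/D\le H/8$. Thus $Q(E)\ge m(1-1/e-1/8)\ge m/2$.

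For the upper bound, the clone has no larger weighted loss than the expert, and both use the same dynamics. With $\Lambda(u)=\log\mathbb Ew^u$, this gives

$$\mathrm{KL}(\tilde P\|Q)\le\mathrm{KL}(\tilde P\|P)=\int_0^1u\,\Lambda''(u)\,du\le\frac{(\log\Gamma)^2}{8}.$$

The last step holds because $\Lambda''$ is a variance of $\log w\in[0,\log\Gamma]$. Since $\tilde P(E)\le\Gamma\delta\to0$, data processing bounds the left side below by $-(1-o(1))\log(1-Q(E))-o(1)$. The claim follows. ∎

### C. History-Dependent Clones

For any policy $\pi$, let $P^\pi$ be its law in the true process. With $\hat\pi$ the history clone, the excess weighted loss of $\pi$ is

$$\eta(\pi)=\mathbb E_{\tilde P}\sum_{t<H}\mathrm{KL}\big(\hat\pi(\cdot\mid h_t)\,\|\,\pi(\cdot\mid h_t)\big).$$

**Theorem 3 (Exact exponent).** *Let $\Gamma>1$ and $\theta=2/(1+\sqrt\Gamma)$.*

*(a) There is $A_\Gamma$ such that, in every instance, every policy satisfies*

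$$P^\pi(E)\le A_\Gamma\,\big(P(E)+\eta(\pi)\big)^\theta.$$

*(b) In the setting of Proposition 1, consider any randomized learner given $p_{\log}$ and the exact clipped weights, but not the dynamics or $F$. Its worst-case failure probability over instances with $P(E)\le\delta$ is at least $\delta^\theta$.*

*In particular, $\delta^\theta\le\Psi_{\rm hist}(\delta,\Gamma)\le A_\Gamma\delta^\theta$.*

*Proof of (a).* Put $K=\sqrt\Gamma$ and $p=(K+1)/(K-1)$, so that $\theta=1-1/p$. The likelihood ratio of the history clone to the expert is $Z_t=\prod_{j<t}W'_j/W_j$. We first prove

$$P\big(\max_tZ_t\ge\lambda\big)\le A\lambda^{-p}\qquad(\lambda\ge2),\tag{5}$$

with $A$ depending only on $\Gamma$.

Define

$$b(x)=\begin{cases}(x-1)x^{-p},&1\le x\le K,\\ K^{-p-1}(\Gamma-x),&K\le x\le\Gamma,\end{cases}\qquad G(x)=x^pb(x).$$

Both functions are nonnegative and $C^2$. On $[1,K]$ we have $b''=p(p-1)x^{-p-2}(x-K)$ and $G'=1$. On $[K,\Gamma]$ we have $b''=0$ and $G''=p(p+1)K^{-p-1}x^{p-2}(K-x)$. So both are concave, and $G'$ and $G''$ never vanish together.

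Let $\varphi(z)$ equal $0$ for $z\le1$, $(z-1)^2$ on $[1,2]$, and $2z-3$ for $z\ge2$. Set

$$U(z,x)=\varphi(z)+A_0\big(1-e^{-z^pb(x)}\big).$$

This function is concave in $x$. Along the ray $u\mapsto(uz,ux)$, the second derivative of the second term at $u=1$ is

$$-A_0\,x^2e^{-cG(x)}\big(c^2G'(x)^2-c\,G''(x)\big)<0,\qquad c=(z/x)^p.$$

The corresponding derivative of $\varphi$ is at most $8$, and it vanishes unless $z\in[1,2]$. By compactness of $[1,2]\times[1,\Gamma]$, a large $A_0$ makes $U$ concave along all rays.

Under $P$, an action multiplies $Z$ and $W$ by a common factor of conditional mean one. A transition fixes $Z$ and moves $W$ as a martingale. Hence $U(2Z_t/\lambda,W_t)$ is a nonnegative supermartingale. It starts at no more than $A_0(2/\lambda)^p\max b$, and it is at least $1$ when $Z_t\ge\lambda$. This proves (5).

Now extend $W$ and $Z$ outside the support of $P$ by freezing them when an action leaves that support. Tilt the initial law by $W_0/\mathbb Ew$ and each transition by $W_{t+1}/W'_t$. Let $\tilde P^\pi$ be the law of $\pi$ in this tilted process. Then

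$$\tilde P^{\hat\pi}=\tilde P,\qquad\mathrm{KL}(\tilde P\|\tilde P^\pi)=\eta(\pi),\qquad\frac{P^\pi(h_t)}{\tilde P^\pi(h_t)}=\frac{Z_t\,\mathbb Ew}{W_t}\le\Gamma Z_t.$$

Stop when $Z$ first reaches $\lambda$, or at time $H$. The stopped value is at most $\Gamma\lambda$, and the event $S=E\cup\{\max_tZ_t\ge\lambda\}$ is determined by then. Since $\sum_\tau\big(\sqrt{\tilde P(\tau)}-\sqrt{\tilde P^\pi(\tau)}\big)^2\le\eta(\pi)$, we get

$$P^\pi(E)\le\Gamma^2\lambda\,\tilde P^\pi(S)\le2\Gamma^2\lambda\big(\Gamma P(E)+\Gamma A\lambda^{-p}+\eta(\pi)\big).$$

If $0<P(E)+\eta(\pi)\le1$, choose $\lambda=2(P(E)+\eta(\pi))^{-1/p}$. If the sum is zero, let $\lambda\to\infty$. If it exceeds one, there is nothing to prove. ∎

*Proof of (b).* Let states be histories. There are $m>K+1$ actions, and each action is followed by a binary outcome. A secret key marks one action at each history as the *brake*. A history is *live* if it contains no brake and no outcome $0$. Failure means being live at time $H$.

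At a live history, the expert brakes with probability $K/m$ and is uniform over the other actions. After one of those other actions, outcome $0$ has probability $1/(m-K)$. At other histories the expert is uniform. After all remaining history-action pairs, outcome $0$ has probability $K/(m-1)$.

Give weight $K$ to failures, weight $1$ to trajectories that first cease to be live by braking, and weight $K^2$ to the rest. Backward induction shows that $W_t=K$ at live histories, and that $W'_t=K(m-1)/(m-K)$ after a non-brake action there. Consequently, under $\tilde P$, every action has probability $1/m$ and outcome $0$ always has probability $K/(m-1)$.

Thus $wP=K\tilde P$ does not depend on the key. Neither do the log and clipped weights constructed in Proposition 1. Choose the brakes independently and uniformly. Any learner then brakes at a live history with average probability $1/m$. Its average failure probability and that of the expert are, respectively,

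$$\Big[\Big(1-\frac1m\Big)\Big(1-\frac1{m-K}\Big)\Big]^H\qquad\text{and}\qquad\Big(1-\frac{K+1}m\Big)^H.$$

Take $H=\lceil m\log(1/\delta)/(K+1)\rceil$. The second quantity is at most $\delta$ for every key, and the first tends to $\delta^\theta$ as $m\to\infty$. ∎

*Remark.* Part (a) also covers an imperfect discriminator and a positive floor. Suppose a policy class contains the history clone and has trajectory losses in $[0,\ell_{\max}]$. Suppose the weights used are within $\xi$ in $L^1(p_{\log})$ of $\min(P/p_{\log},C)$. The ideal weighted log has mass at least $1/\Gamma$, so the population minimizer over the class has $\eta\le\Gamma\ell_{\max}\xi$. The floor contributes at most $\varepsilon$ to $\xi$.

**Discussion.** With deterministic transitions, the time-indexed and history clones satisfy $Q(E)\le\Gamma P(E)$. Indeed, $Q_0\le(\mathbb Ew)\tilde P_0$, and the two laws then evolve by the same kernel. The effects in Theorems 1 and 3 therefore cannot appear on benchmarks whose only environmental randomness is the initial state. The effect in Theorem 2 can.

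## V. Results at the Clip Level $C=2$

The table evaluates the theorems at the clip used in [1]. Entries bound the worst-case failure probability when the expert's is at most $\delta$. Exponents in the last column are rounded.

| $\alpha$ | $\Gamma$ | Stationary | Time-indexed | History |
|---|---|---|---|---|
| $\le0.5$ | $1$ | $\delta$ | $\delta$ | $\delta$ |
| $0.6$ | $1.25$ | $\ge4\times10^{-4}$ | $\le(1.25\,\delta)^{5/6}$ | $\asymp\delta^{0.944}$ |
| $0.75$ | $2$ | $\ge1/134$ | $\le(2\delta)^{1/2}$ | $\asymp\delta^{0.828}$ |
| $0.8$ | $2.5$ | $\ge1/134$ | $\le(2.5\,\delta)^{1/4}$ | $\asymp\delta^{0.775}$ |
| $0.998$ | $250$ | $\ge1/134$ | $\ge c>0$ | $\asymp\delta^{0.119}$ |

The three time-indexed power bounds use $r=1/5$, $1$ and $3$ in Theorem 1(c). The threshold corresponds to a contamination rate $1-1/(2\Gamma_c)$, which lies between $0.857$ and $0.998$.

The theorems also apply to a clean log with an unreliable discriminator. The window $[10^{-3},2]$ of [1] then guarantees only $\Gamma=2000$. This exceeds $\Gamma_c$, so clipping alone gives neither Markov clone a failure bound that vanishes with $\delta$.

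## VI. Conclusions

Bounded trajectory weights keep rare failures rare in the training data, but whether they do so at deployment depends on the policy's memory. Full history always preserves safety, at the exact exponent $2/(1+\sqrt\Gamma)$. A state and a clock preserve it at a polynomial rate below a universal threshold and lose it above. A state alone can lose it as soon as the clip is active.

We have not determined the value of $\Gamma_c$, the behavior exactly at $\Gamma_c$, or the best time-indexed exponent below it. The results are worst-case statements about population objectives, apart from the training-error term in Theorem 3. A finite-sample version of Theorem 1(a) remains open.
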